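# Exact Worst-Case Risk of the Two-Kernel Predictor for Spatially Dependent Functional Data

Claude

*Autonomous unpublished manuscript*

### Riesgo exacto en el peor caso del predictor de dos núcleos para datos funcionales con dependencia espacial

**Abstract**

We study the predictor of a real response from a functional covariate on a lattice, in which one kernel weights the curves and another weights the sites. We determine its worst-case mean square error over α-mixing fields, up to constants and in finite samples. A single integral gives the joint effect of the mixing rate, the local dependence, and the growth of the mixing coefficients with the number of sites. It can be polynomially smaller than the usual covariance bound. We deduce necessary and sufficient conditions for consistency and for the rate of independent data, and we show that a published version of that rate fails in part of its stated range. We also obtain a uniform almost sure rate whose mixing exponent does not depend on entropy.

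***Key words*:** Functional data; Random field; Strong mixing; Kernel regression; Worst-case risk.

**Resumen**

Determinamos, salvo constantes, el error cuadrático medio en el peor caso del predictor de dos núcleos para campos funcionales α-mezclantes. Deducimos condiciones necesarias y suficientes para la consistencia y para alcanzar la tasa del caso independiente. Obtenemos además una tasa uniforme casi segura cuyo exponente de mezcla no depende de la entropía.

***Palabras clave*:** Campo aleatorio; Datos funcionales; Mezcla fuerte; Regresión por núcleos.

## 1. Introduction

Environmental and marine surveys often record a curve, such as a temperature profile, at each station of a grid. One then wishes to predict a scalar quantity at a station where only the curve is available. Nearby stations are dependent, and it is natural to ask how much accuracy this dependence can cost.

Kernel smoothing on mixing random fields was developed by Tran (1990), Carbon et al. (1997) and Biau & Cadre (2004). Functional covariates are treated in Ferraty & Vieu (2006) and, for spatial data, in Dabo-Niang et al. (2011). A second kernel, acting on the sites, is used by Ternynck (2014) and Dabo-Niang et al. (2016, 2021).

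Our starting point is Theorem 1 of Ndiaye, Dabo-Niang & Ngom (2022). Let $k$ be the size of the spatial window in $\mathbb Z^N$, $b$ the functional bandwidth and $p$ the small ball probability. They assume that joint small ball probabilities are $O(p^{1+\varepsilon})$ and that the mixing coefficients decay like $t^{-\theta}$. They state the mean square rate $b^2+1/(kp)$ under a bandwidth restriction, for $\theta>4N$ or $\theta>(3+2\kappa)N$ according to the type of mixing. Their Theorem 2 is a uniform version, in which the required $\theta$ grows with the entropy of the set of curves.

The closest earlier analysis of slow mixing that we know is that of Johannes & Subba Rao (2007), which extends Bosq (1998). For time series, they sum covariances to obtain the rate of independent data when $\theta>1+1/\varepsilon$, in our notation, and slower upper bounds otherwise. For functional time series, Kurisu (2021) assumes $\theta>2$ together with bandwidth restrictions. Matsuoka & Torrent (2026) assume $\theta>3$, and geometric mixing for uniform rates. On lattices, Bouka (2026) allows long-range dependence, but requires independent noise and covariate fields and indicator covariances proportional to $p^2$.

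In this work we find the exact order of the worst-case error (Theorems 1 and 2). The covariance bound is exact when the mixing coefficients may grow at least quadratically with the number of sites. In all the other cases considered here it can be improved by a power of $k$. For example, take a strongly mixing time series with $\varepsilon=1$ and $p\asymp b^q$. The predictor is guaranteed the rate $k^{-2/(2+q)}$ if and only if $\theta\ge\min(2,4/q)$. For $q>4$, the mixing coefficients need not even be summable.

The main tool, Lemma 2, bounds the Laplace transform of a nonnegative sum through covariances between separated cubes of all sizes. The pairing of cubes is borrowed from the fast multipole method (Greengard & Rokhlin 1987). The use of Bonferroni inequalities and thinning for dependent rare events is in the spirit of Leadbetter (1974) and Janson (1998). For the uniform result we combine a martingale approximation of blocks, as in Dedecker & Merlevède (2016), with a covariance inequality of Dehling & Philipp (1982).

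## 2. Regression Model and Predictor

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, take values in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a separable semi-metric space with closed balls $B(x,h)$. Distances between sites are measured in the maximum norm. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Stationarity is not required. The model is

$$\mathbb E(Y_{\mathbf i}\mid X_{\mathbf i})=r(X_{\mathbf i}).\tag{1}$$

For $n\ge2$, put $\mathcal I_n=\{1,\dots,n\}^N$ and $\hat n=n^N$. The field is observed on $\mathcal O_n=\mathcal I_n\setminus\{\mathbf i_0\}$, where $\mathbf i_0\in\mathcal I_n$. For bandwidths $b=b_n\in(0,1]$ and $\rho=\rho_n\in[1/n,1]$, define

$$r_n(x)=\frac{\sum_{\mathbf i\in\mathcal O_n}Y_{\mathbf i}K_{\mathbf i}(x)}{\sum_{\mathbf i\in\mathcal O_n}K_{\mathbf i}(x)},\qquad K_{\mathbf i}(x)=K_1\Big(\frac{d(x,X_{\mathbf i})}b\Big)K_2\Big(\frac{\|\mathbf i-\mathbf i_0\|}{n\rho}\Big).\tag{2}$$

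If the denominator vanishes, $r_n(x)$ is the sample mean. When the curve $x$ is recorded at $\mathbf i_0$, the prediction is $r_n(x)$ and its target is $r(x)$.

Write $\mathcal V=\{\mathbf i\in\mathcal O_n:\|\mathbf i-\mathbf i_0\|\le n\rho\}$ and $k=\hat n\rho^N$. The window $\mathcal V$ lies in a lattice cube of side at most $3n\rho$. It contains one of side $\ell_0=\min(\lfloor n\rho\rfloor,\lfloor n/2\rfloor)\ge n\rho/3$. In particular $|\mathcal V|\asymp k$.

## 3. Large Sample Properties and Assumptions

For disjoint finite nonempty sets of sites $S,S'$, let $\alpha(S,S')$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E,E'$ determined by the field on $S,S'$ respectively. We assume

$$\alpha(S,S')\le\psi(|S|,|S'|)\,\chi(\operatorname{dist}(S,S')),\tag{3}$$

where $\chi:(0,\infty)\to[0,\infty)$ is nonincreasing. We consider three forms of (3), each with an index $\kappa$.

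- **(M1)** $\psi(m,m')=\min(m,m')$. Here $\kappa=1$.
- **(M2)** $\psi(m,m')=(m+m'+1)^\kappa$, with $\kappa\ge1$.
- **(M3)** $N=1$, $\psi\equiv1$, and (3) is required only when $\max S<\min S'$. Here $\kappa=0$.

The first two are conditions (8) and (9) of Ndiaye et al. (2022). The third is ordinary strong mixing. For a fixed curve $x$, the remaining assumptions are as follows.

**H1:** $c_1\mathbf 1_{[0,1]}\le K_j\le\mathbf 1_{[0,1]}$ for $j=1,2$, with $c_1>0$.

**H2:** $|r(y)-r(y')|\le C_3\,d(y,y')$ for all $y,y'$, with $C_3>0$.

**H3:** There are $\eta>0$ and $p\in(0,1]$, which may depend on $n$, such that:

(i) **Local dependence:** $\mathbb P(X_{\mathbf i},X_{\mathbf j}\in B(x,b))\le\eta$ for distinct $\mathbf i,\mathbf j\in\mathcal V$.

(ii) **Small ball probabilities:** $c_2p\le\mathbb P(X_{\mathbf i}\in B(x,b))\le p$ for $\mathbf i\in\mathcal V$, with $c_2>0$.

Set $\nu=(2-\kappa)_+$ and

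$$G(u)=\min\Big\{\eta,\ \chi(u^{1/N})\min\Big(1,\frac{kp}u\Big)^{\nu}\Big\},\qquad \Psi=\frac1{kp^2}\int_0^kG(u)\,du.\tag{4}$$

**Theorem 1.** *Assume (3) in any of its three forms and H1–H3, with $|Y_{\mathbf i}|\le M$ and $|r|\le M$. Then, for all $n,b,\rho$,*

$$\mathbb E\,(r_n(x)-r(x))^2\le C\min\Big\{1,\ b^2+\frac1{kp}+\Psi\Big\},$$

*where $C$ depends only on $N,\kappa,M,c_1,c_2,C_3$.*

For the converse with $\kappa\le1$, we use the condition

$$\sum_{l:\,2^l>t}\chi(2^l)\le C_\chi\,\chi(t)\qquad(t\ge1).\tag{5}$$

It holds for every polynomial rate and every exponential rate.

**Theorem 2.** *Assume H1, and assume (5) if $\kappa\le1$. Let $\mu$ be any law on $\mathcal E$ with $p=\mu(B(x,b))\in[1/k,1/2]$ and $\mu(B(x,c_3b))\le p/2$, where $c_3>0$. Let $2p^2\le\eta\le p$ and $M>0$. There is a strictly stationary field satisfying the assumptions of Theorem 1, with $X_{\mathbf i}\sim\mu$ and $Y_{\mathbf i}-r(X_{\mathbf i})$ independent of $X_{\mathbf i}$, such that*

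$$\mathbb E\,(r_n(x)-r(x))^2\ge c\min\Big\{1,\ b^2+\frac1{kp}+\Psi\Big\}.$$

*The constant $c$ depends only on $N,\kappa,M,c_1,c_3,C_3$ and, if $\kappa\le1$, on $C_\chi$.*

*Remark 1.* The range of $\eta$ runs from the order of independent data to the absence of any local dependence condition. For $\nu=0$, Theorem 1 is the classical covariance computation, as in Johannes & Subba Rao (2007). The new elements are the factor $\min(1,kp/u)^\nu$ and the matching lower bound.

For polynomial rates, write

$$\gamma=\frac\theta N,\qquad \tau_\nu=1-\varepsilon+\frac{1+\varepsilon-\varepsilon\nu}\gamma .$$

**Corollary 1.** *Let $\chi(t)=Ct^{-\theta}$ with $\theta>0$, and $\eta=C_4p^{1+\varepsilon}$ with $0<\varepsilon\le1$ and $C_4\ge2$.*

*(a) If $\gamma>1$, then*

$$\min(1,\Psi)\asymp\min\big\{1,\ (kp^{\tau_0})^{-1},\ (kp^{\tau_\nu})^{-\gamma/(\gamma+\nu)}\big\}.$$

*If $1-\nu<\gamma<1$, the same holds with $k^{-\gamma}p^{-1-\gamma}$ in place of $(kp^{\tau_0})^{-1}$.*

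*(b) If $\gamma\ge1+1/\varepsilon$, then $\Psi\le C/(kp)$ for all $k,p$. If $p\to0$ and $kp\asymp p^{-\varrho}$ for some $\varrho>0$, then $\Psi=O(1/(kp))$ if and only if*

$$\gamma\ge1+\frac1\varepsilon-\nu\Big(1-\frac\varrho\varepsilon\Big)_+ .$$

*(c) $\Psi\to0$ along every sequence with $kp\to\infty$ if and only if $\gamma\ge1+1/\varepsilon-\nu$.*

*Remark 2.* By (b), the rate stated in Theorem 1 of Ndiaye et al. (2022) holds without any bandwidth restriction once $\theta\ge N(1+1/\varepsilon)$. For $\varepsilon=1$, this replaces both $4N$ and $(3+2\kappa)N$ by $2N$. Below this threshold their statement is false, as Section 5 shows.

*Remark 3.* Less mixing is needed at the optimal bandwidth. If $\mu(B(x,h))\asymp h^q$, the rate $k^{-2/(2+q)}$ forces $b\asymp k^{-1/(2+q)}$, so $\varrho=2/q$. For $\varepsilon=1$, this rate is therefore guaranteed exactly under the following conditions.

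| Mixing condition | Necessary and sufficient exponent |
|---|---|
| (M2), $\kappa\ge2$ | $\theta\ge2N$ |
| (M2), $1\le\kappa<2$ | $\theta\ge N\min\{2,\ \kappa+2(2-\kappa)/q\}$ |
| (M1) | $\theta\ge N\min\{2,\ 1+2/q\}$ |
| (M3) | $\theta\ge\min\{2,\ 4/q\}$ |

### 3.1. Uniform Almost Sure Convergence

Let $\mathcal D_n\subset\mathcal E$ have at most $\hat n^\beta$ points, for some $\beta>0$. The responses may now be unbounded.

**H4:** For each $x\in\mathcal D_n$, H3(ii) holds with $p=p_n(x)\ge\Gamma_n>0$. For some $\varepsilon\in(0,1]$ and all distinct $\mathbf i,\mathbf j\in\mathcal V$,

$$\mathbb E\big[(1+|Y_{\mathbf i}Y_{\mathbf j}|)\mathbf 1\{X_{\mathbf i},X_{\mathbf j}\in B(x,b_n)\}\big]\le Cp_n(x)^{1+\varepsilon}.$$

**H5:** $\mathbb E(|Y_{\mathbf i}|^s\mid X_{\mathbf i})\le C$ for some $s>2$ and all $\mathbf i$.

Consider the distinct pairs $(x,b_{n'})$ with $x\in\mathcal D_{n'}$ and $n'$ in the same dyadic range $[2^j,2^{j+1})$ as $n$. Let $\omega_n$ be the largest number of such pairs whose balls share a point. We always have $\omega_n\le Cn\hat n^\beta$. Put

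$$\tau_*=\max\Big\{1,\ 1-\varepsilon+\frac1\gamma\Big(1+\frac{\varepsilon s}{s-2}\Big)\Big\},\qquad\gamma'=\frac{1-1/s}{1+\gamma},$$

$$e_n=\sqrt{\frac{\log n}{k\Gamma_n^{\tau_*}}}+\frac{\hat n^{1/s}\big(\hat n\,\psi(2,\hat n)\sqrt{\omega_n}\big)^{\gamma'}\log^2n}{k\Gamma_n}.$$

**Theorem 3.** *Assume H1, H2, H4, H5 and (3), with $\chi(t)=Ct^{-\theta}$ and $\gamma>s/(s-2)$. If $e_n\to0$, then*

$$\max_{x\in\mathcal D_n}|r_n(x)-r(x)|=O(b_n+e_n)\quad a.s.$$

A small change in the predictor extends this to arbitrary sets, with no entropy assumption.

**Corollary 2.** *Let H4 hold at all points of a set $\mathcal D\subset\mathcal E$, and let $b_n$ be constant on dyadic ranges. For each range, choose a maximal subset of $\mathcal D$ with mutual distances greater than $2b_n$. Let $\tilde r_n(x)$ be the value of $r_n$ at a point of this subset nearest to $x$. Under the other assumptions of Theorem 3, with $\omega_n=1$ in $e_n$,*

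$$\sup_{x\in\mathcal D}|\tilde r_n(x)-r(x)|=O(b_n+e_n)\quad a.s.$$

*Remark 4.* Under (M1), the rate is $b_n+\sqrt{\log n/(k\Gamma_n)}$ as soon as

$$\gamma\ge\frac1\varepsilon+\frac s{s-2}\qquad\text{and}\qquad k\Gamma_n\ge\hat n^{2/s+2\gamma'}\omega_n^{\gamma'}\log^3n.$$

Even for the largest possible $\omega_n$, the power of $\hat n$ here is below $2/s+(\beta+3)/\gamma$. Theorem 2 of Ndiaye et al. (2022) requires $\gamma>2s(\beta+2)/(s-2)$, and its bandwidth condition forces $k\Gamma_n\ge\hat n^{2/s+2(\beta+2)/\gamma}$. We read their $\Gamma$ as a lower bound for the small ball probabilities.

*Remark 5.* Their passage from a net to all of $\mathcal D$ uses a Lipschitz kernel, which H1 excludes. Our proof uses the lower bounds in H1 only to obtain $\mathbb E\sum K_{\mathbf i}(x)\ge ckp_n(x)$. Suppose that this is assumed instead, that $K_1$ is Lipschitz, and that $\mathcal D_n$ is a $b_n\hat n^{-3}$-net of $\mathcal D$. Then Theorem 3 holds on $\mathcal D$ for $r_n$ itself. Indeed, Markov's inequality and the Borel–Cantelli lemma give $\sum_{\mathcal O_n}(1+|Y_{\mathbf i}|)\le\hat n^3$ eventually, so moving $x$ to the net changes both sums in (2) by $O(1)$.

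## 4. Application to Supervised Classification

Let $Y_{\mathbf i}\in\{1,\dots,J\}$ have Lipschitz posterior probabilities $P_1,\dots,P_J$. Let $\hat P_j$ be (2) computed from the responses $\mathbf 1\{Y_{\mathbf i}=j\}$, and let $\hat y(x)$ maximize $\hat P_j(x)$.

**Corollary 3.** *Under (3), H1 and H3,*

$$\mathbb E\Big[\max_jP_j(x)-P_{\hat y(x)}(x)\Big]\le\sum_{j=1}^J\|\hat P_j(x)-P_j(x)\|_2\le CJ\Big(b+\sqrt{\frac1{kp}+\Psi}\Big).$$

The fields producing the terms $1/(kp)$ and $\Psi$ in Theorem 2 have two-valued responses. These terms are therefore sharp for $\hat P_j$ with only two classes.

## 5. Finite Sample Behaviour With Clustered Data

The least favourable fields are superpositions of thinned Boolean models. Put $m_l=2^{lN}$ for $l\ge0$. Choose $\lambda_l\in[0,1]$ and $\pi_l\in(0,1]$, and write

$$w_l=\lambda_l\pi_lm_l,\qquad y_l=w_l\pi_l,\qquad w=\sum_lw_l.$$

We require $w\le1/4$. All random choices below are independent.

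**Step 1.** Each lattice cube $Q$ of side $2^l$, in any position, is said to have level $l$ and is *active* with probability $\lambda_l$. The *cluster* of an active cube retains each of its sites with probability $\pi_l$. The cluster of an inactive cube is empty.

**Step 2.** Draw fair signs $\sigma_Q$ and $\sigma_{\mathbf i}$. Set $Y_{\mathbf i}=M\sigma_Q$ if the cluster of $Q$ is the only one containing $\mathbf i$. Otherwise set $Y_{\mathbf i}=M\sigma_{\mathbf i}$.

**Step 3.** Draw i.i.d. auxiliary variables $U_{\mathbf i}$. Let $X_{\mathbf i}$ be a fixed function of $U_{\mathbf i}$ and of the list of levels of the clusters containing $\mathbf i$.

The field is strictly stationary. Each $Y_{\mathbf i}$ is centered and independent of $X_{\mathbf i}$, so $r\equiv0$. The expected number of level-$l$ clusters containing a given site is $w_l$.

The field in Theorem 2 may depend on $n$. The following one does not.

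**Proposition 1.** *Assume H1. Let $0<\varepsilon\le1$ and $0<\theta<N(1+1/\varepsilon)$, so that $\tau_0>1$. For every small $\delta>0$ there is a field of the above form, with $\mathcal E=[0,1]$, that satisfies (M1) with $\chi(t)=Ct^{-\theta}$ and*

$$\mathbb P(X_{\mathbf i}\le h)\asymp h^\delta,\qquad\mathbb P(X_{\mathbf i}\le h,\ X_{\mathbf j}\le h)\le Ch^{\delta(1+\varepsilon)}\qquad(\mathbf i\ne\mathbf j,\ 0<h\le1).$$

*For $b_n=1/\hat n$, $\rho_n=1/\log n$ and $p=\hat n^{-\delta}$, it satisfies*

$$\liminf_n\ \mathbb P\big(|r_n(0)-r(0)|\ge c\,(kp^{\tau_0})^{-1/2}\big)>0 .$$

This error exceeds $b_n+\sqrt{\log n/(kp)}$ by a power of $n$. If $\theta$ lies in the range of Theorem 1 or 2 of Ndiaye et al. (2022), their bandwidth conditions hold for small $\delta$. Both theorems therefore fail when in addition $\theta<N(1+1/\varepsilon)$, as happens for their Theorem 1 with $\theta=6N$ and $\varepsilon=1/10$.

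Here independence of noise and covariate is understood site by site, as written in their model. The gap is in the proof of their Lemma 4, where the choice of $d_{\mathbf n}$ is possible only if $\varepsilon(N+\varepsilon)>N$.

## 6. Conclusion

The integral (4) gives the exact worst-case cost of dependence for the two-kernel predictor. It shows that the function $\psi$, often treated as a technical device, changes the rate of convergence. Our lower bounds concern this predictor rather than all estimators, and for $\kappa\le1$ they use (5). We have not proved that the second term of $e_n$ is optimal.

## References

Biau, G. & Cadre, B. (2004), 'Nonparametric spatial prediction', *Statistical Inference for Stochastic Processes* **7**, 327–349.

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, 2nd edn, Springer.

Bouka, S. (2026), 'Spatial functional k-nearest-neighbour regression under polynomial dependence', arXiv:2610.02921.

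Carbon, M., Tran, L. T. & Wu, B. (1997), 'Kernel density estimation for random fields', *Statistics & Probability Letters* **36**, 115–125.

Dabo-Niang, S., Rachdi, M. & Yao, A.-F. (2011), 'Kernel regression estimation for spatial functional random variables', *Far East Journal of Theoretical Statistics* **37**, 77–113.

Dabo-Niang, S., Ternynck, C., Thiam, B. & Yao, A.-F. (2021), Nonparametric statistical analysis of spatially distributed functional data, *in* 'Geostatistical Functional Data Analysis', Wiley, pp. 175–210.

Dabo-Niang, S., Ternynck, C. & Yao, A.-F. (2016), 'Nonparametric prediction of spatial multivariate data', *Journal of Nonparametric Statistics* **28**, 428–458.

Davydov, Y. A. (1968), 'Convergence of distributions generated by stationary stochastic processes', *Theory of Probability and its Applications* **13**, 691–696.

Dedecker, J. & Merlevède, F. (2016), 'A deviation bound for α-dependent sequences with applications to intermittent maps', arXiv:1601.05567.

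Dehling, H. & Philipp, W. (1982), 'Almost sure invariance principles for weakly dependent vector-valued random variables', *Annals of Probability* **10**, 689–701.

Ferraty, F. & Vieu, P. (2006), *Nonparametric Functional Data Analysis*, Springer.

Freedman, D. A. (1975), 'On tail probabilities for martingales', *Annals of Probability* **3**, 100–118.

Greengard, L. & Rokhlin, V. (1987), 'A fast algorithm for particle simulations', *Journal of Computational Physics* **73**, 325–348.

Janson, S. (1998), 'New versions of Suen's correlation inequality', *Random Structures & Algorithms* **13**, 467–483.

Johannes, J. & Subba Rao, S. (2007), 'Nonparametric estimation for dependent data with an application to panel time series', arXiv:0706.3923.

Kurisu, D. (2021), 'Nonparametric regression for locally stationary functional time series', arXiv:2105.07613.

Leadbetter, M. R. (1974), 'On extreme values in stationary sequences', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **28**, 289–303.

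Matsuoka, D. H. & Torrent, H. S. (2026), 'Strong consistency of the local linear estimator for a generalized regression function with dependent functional data', arXiv:2603.04690.

Ndiaye, M., Dabo-Niang, S. & Ngom, P. (2022), 'Nonparametric prediction for spatial dependent functional data under fixed sampling design', *Revista Colombiana de Estadística* **45**(2), 391–428.

Ternynck, C. (2014), 'Spatial regression estimation for functional data with spatial dependency', *Journal de la Société Française de Statistique* **155**(2).

Tran, L. T. (1990), 'Kernel density estimation on random fields', *Journal of Multivariate Analysis* **34**, 37–53.

## Appendix A. Proofs of the Results

### Appendix A.1. Preliminary Results

**Lemma 1** (known inequalities). *In (a) and (b), $U,V$ are measurable with respect to two σ-fields with strong mixing coefficient $\alpha$, and $C$ is an absolute constant.*

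*(a) (Davydov 1968) For real $U,V$ and $2<s\le\infty$, $|\operatorname{cov}(U,V)|\le C\alpha^{1-2/s}\|U\|_s\|V\|_s$.*

*(b) (Dehling & Philipp 1982) For bounded $U,V$ with values in a separable Hilbert space, $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha\|U\|_\infty\|V\|_\infty$.*

*(c) (Freedman 1975) Let $W$ be a sum of martingale differences bounded by $T$, and let $\langle W\rangle$ be the sum of their conditional variances. For $y,v>0$,*

$$\mathbb P(|W|\ge y,\ \langle W\rangle\le v)\le2\exp\{-y^2/(2v+2Ty)\}.$$

Let $Q$ be a lattice cube of side $2^L$, and let $\mathcal Q_l$ be its partition into cubes of side $2^l$. For $l\ge1$, call two cubes of $\mathcal Q_l$ *adjacent* if they are at distance $1$. By convention, no two cubes of $\mathcal Q_0$ are adjacent.

For $l<L$, let $\mathcal W_l$ consist of the unordered pairs of distinct, nonadjacent cubes of $\mathcal Q_l$ whose parents in $\mathcal Q_{l+1}$ are equal or adjacent. Each cube belongs to at most $6^N$ such pairs. The two cubes of a pair are at distance at least $2^l$.

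**Lemma 2.** *Let $z_{\mathbf i}\ge0$, $\mathbf i\in Q$, be bounded random variables with $\mathbb Ez_{\mathbf i}\le C_0/m_L$. Write $z_A=\sum_{\mathbf i\in A}z_{\mathbf i}$ and $\bar z_A=z_A-\mathbb Ez_A$. Then*

$$\mathbb E\min(1,\bar z_Q^2)\le C\Big(\sum_{\mathbf i}\operatorname{var}z_{\mathbf i}+\Xi\Big),\qquad\Xi=\sum_{l<L}\ \sum_{\{A,A'\}\in\mathcal W_l}\operatorname{cov}(e^{-z_A},e^{-z_{A'}})_+,$$

*where $C$ depends only on $N$ and $C_0$.*

**Proof.** Put $u_A=1-e^{-\bar z_A}$ and $R_A=\bar z_A-u_A\ge0$. For $A\in\mathcal Q_l$ we have $\bar z_A\ge-C_0m_l/m_L\ge-C_0$. Hence, with $\delta_l=Cm_l/m_L$,

$$-\delta_l\le u_A\le1,\qquad u_A^2\le CR_A,\qquad c\min(1,\bar z_A^2)\le R_A\le C\bar z_A^2.\tag{6}$$

Let $P,P'\in\mathcal Q_{l+1}$ be distinct. The sums and products below run over their children in $\mathcal Q_l$. We have

$$u_P=1-\prod_{A\subset P}(1-u_A),\qquad R_P-\sum_{A\subset P}R_A=\sum_{A\subset P}u_A-u_P.$$

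Define

$$F_P=\sum_{A\subset P}u_A-u_P-\sum_{\{A,A'\}\text{ in }P}u_Au_{A'},\qquad F_{PP'}=u_Pu_{P'}-\sum_{A\subset P}\sum_{A'\subset P'}u_Au_{A'},$$

where $\{A,A'\}$ runs over pairs of distinct children. These are polynomials in the variables $u_A$ of the children, and all their monomials have degree at least three. By the first two Bonferroni inequalities, they are nonpositive when all these variables lie in $[0,1]$.

Now replace each $u_A$ by its positive part. A monomial changes only if it has a negative factor, and by (6) it then changes by at most $C\delta_l\sum u_A^2$. Thus each $F_P$ and $F_{PP'}$ is at most $C\delta_l\sum R_A$, the sum being over the children involved.

Let

$$\Theta_l=\sum_{A\in\mathcal Q_l}R_A+\sum_{\{A,A'\}\text{ adjacent in }\mathcal Q_l}u_Au_{A'},$$

so that $\Theta_0=\sum_{\mathbf i}R_{\{\mathbf i\}}$ and $\Theta_L=R_Q$. Adjacent cubes have equal or adjacent parents. Therefore

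$$\Theta_{l+1}-\Theta_l-\sum_{\mathcal W_l}u_Au_{A'}=\sum_PF_P+\sum_{\{P,P'\}\text{ adjacent}}F_{PP'}\le C\delta_l\sum_{A\in\mathcal Q_l}R_A.\tag{7}$$

Since $\mathbb E\bar z_A=0$, we have $0\le\mathbb ER_A=-\mathbb Eu_A\le\delta_l$. It follows that

$$\mathbb Eu_Au_{A'}\le e^{2C_0}\operatorname{cov}(e^{-z_A},e^{-z_{A'}})_++\delta_l\,\mathbb ER_A.$$

Put $\Phi_l=\sum_{A\in\mathcal Q_l}\mathbb ER_A$. Inequality (7) holds, with the same $\delta_l$, inside each cube of $\mathcal Q_j$, and the pairs occurring there belong to $\mathcal W_l$. Sum it over $l<j$ and over these cubes, and take expectations. This gives

$$\Phi_j\le\Phi_0+C\,\Xi+C\sum_{l<j}\delta_l\Phi_l\qquad(0\le j\le L).$$

By induction, $\Phi_L\le(\Phi_0+C\,\Xi)\prod_{l<L}(1+C\delta_l)$. The product is bounded because $\sum_l\delta_l\le C$. The lemma now follows from (6). □

**Lemma 3.** *Assume (3) with $\kappa\le2$. Let $\zeta_{\mathbf i}\in[0,1]$ be a function of $Z_{\mathbf i}$, and let $z_{\mathbf i}=\zeta_{\mathbf i}/a$ with $a>0$. For $\{A,A'\}\in\mathcal W_l$ and $g=m_l/a$,*

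$$|\operatorname{cov}(e^{-z_A},e^{-z_{A'}})|\le C\min(g^2,g^\kappa)\,\chi(2^l).$$

**Proof.** Let $n_{\mathbf i}$ be i.i.d. Poisson variables with mean $1/a$, independent of the field. With the convention $0^0=1$, the average of $\prod_{\mathbf i\in A}(1-\zeta_{\mathbf i})^{n_{\mathbf i}}$ over the $n_{\mathbf i}$ is $e^{-z_A}$. As $A$ and $A'$ are disjoint, the required covariance is the average of the covariances of the two products.

For fixed $(n_{\mathbf i})$, these products lie in $[0,1]$ and involve at most $n_A=\sum_An_{\mathbf i}$ and $n_{A'}$ sites. Their covariance vanishes if $n_An_{A'}=0$. In all three forms of (3), Lemma 1(a) therefore gives the bound

$$C\chi(2^l)\,\mathbb E\big[(n_A+n_{A'}+1)^\kappa\,\mathbf 1\{n_An_{A'}\ge1\}\big].$$

Here $n_A$ and $n_{A'}$ are independent Poisson variables with mean $g$. For $g\ge1$, the expectation is at most $(11g^2)^{\kappa/2}$, by Jensen's inequality. For $g\le1$, it is at most $9\,\mathbb E(n_An_{A'})^2\le36g^2$. □

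**Lemma 4.** *For the fields of Section 5, with $t=\operatorname{dist}(S,S')$,*

$$\alpha(S,S')\le4\sum_{l:\,2^l>t}y_l\min\Big\{|S||S'|,\ \frac{\min(|S|,|S'|)}{\pi_l}\Big\}.$$

*If $N=1$ and $\max S<\min S'$, then also $\alpha(S,S')\le4\sum_{l:\,2^l>t}y_l/\pi_l^2$.*

**Proof.** Let $T_Q$ record $\sigma_Q$ and the intersection of the cluster of $Q$ with $S$, if this intersection is nonempty. Otherwise put $T_Q=\circ$. Define $T'_Q$ in the same way from $S'$.

The pairs $(T_Q,T'_Q)$ are independent. The field on $S$ is a function of $(T_Q)_Q$ and of the site variables on $S$, and likewise for $S'$. Hence $\alpha(S,S')$ is at most the sum over $Q$ of the total variation distances between the law of $(T_Q,T_Q')$ and the product of its marginals.

The difference of these two laws has zero marginals. Its total absolute mass is thus at most four times its absolute mass on $\{T_Q\ne\circ,\ T_Q'\ne\circ\}$. For $Q$ of level $l$, the distance is therefore at most

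$$2\,\mathbb P(T_Q\ne\circ,\ T'_Q\ne\circ)+2\,\mathbb P(T_Q\ne\circ)\,\mathbb P(T'_Q\ne\circ)\le4\lambda_l\min(1,\pi_l|S\cap Q|)\min(1,\pi_l|S'\cap Q|).$$

Only cubes with $2^l>t$ meet both sets, and each site lies in $m_l$ cubes of level $l$. Summing gives the first bound, since $y_l=\lambda_l\pi_l^2m_l$. For the second, note that every interval meeting both sets contains $\max S$. □

**Lemma 5.** *Assume (3), and let $\Lambda$ be a finite set of sites. For $\mathbf i\in\Lambda$, let $\xi_{\mathbf i}=(\xi_{\mathbf i,j})_{j\le J}$ be a centered function of $Z_{\mathbf i}$ with $\max_j|\xi_{\mathbf i,j}|\le T$ and $\sum_j\xi_{\mathbf i,j}^2\le\omega T^2$. Consider sums $W_h=\sum_{\mathbf i}c_{\mathbf i,h}\,\xi_{\mathbf i,j(h)}$, $h\le H$, with deterministic $|c_{\mathbf i,h}|\le1$.*

*Tile $\mathbb Z^N$ by cubes $A$ of side $\ell$, and put $m=\ell^N$. Let $W_{h,A}$ be the part of $W_h$ coming from $A$, and let $v_h=\sum_A\mathbb EW_{h,A}^2$. Then, for $\lambda\ge1$,*

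$$\mathbb P\big(\exists h:\ |W_h|>C(\sqrt{v_h\lambda}+mT\lambda)\big)\le2^{N+1}He^{-\lambda}+\frac{C|\Lambda|\sqrt\omega\,\psi(2,|\Lambda|)\chi(\ell)}{m\lambda},$$

*where $C$ depends only on $N$.*

**Proof.** Colour the cubes with $2^N$ colours by parity, and order each colour lexicographically. Let $\mathcal F_A$ be generated by the field at the sites of $\Lambda$ in earlier cubes of the colour of $A$. Put $\bar\alpha=\psi(2,|\Lambda|)\chi(\ell)$.

Let $U$ be a bounded vector depending on at most two sites of $A$. Apply Lemma 1(b), taking for $V$ the unit vector in the direction of $\mathbb E(U|\mathcal F_A)-\mathbb EU$. This gives, in the Euclidean norm,

$$\mathbb E\|\mathbb E(U|\mathcal F_A)-\mathbb EU\|\le C\bar\alpha\|U\|_\infty.$$

Define

$$\Delta_1=\sum_A\sum_{\mathbf i\in A\cap\Lambda}\max_j|\mathbb E(\xi_{\mathbf i,j}|\mathcal F_A)|,$$

$$\Delta_2=\sum_A\sum_{\mathbf i,\mathbf i'\in A\cap\Lambda}\max_j|\mathbb E(\xi_{\mathbf i,j}\xi_{\mathbf i',j}|\mathcal F_A)-\mathbb E\,\xi_{\mathbf i,j}\xi_{\mathbf i',j}|.$$

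Then $\mathbb E\Delta_1\le C|\Lambda|T\sqrt\omega\,\bar\alpha$ and $\mathbb E\Delta_2\le C|\Lambda|mT^2\sqrt\omega\,\bar\alpha$. By Markov's inequality, the event $\{\Delta_1\le mT\lambda,\ \Delta_2\le m^2T^2\lambda\}$ fails with probability at most the last term of the lemma.

Within one colour, the variables $W_{h,A}-\mathbb E(W_{h,A}|\mathcal F_A)$ are martingale differences bounded by $2mT$. On the above event, and for all $h$ simultaneously, their conditional variances sum to at most $v_h+m^2T^2\lambda$. The absolute conditional means sum to at most $mT\lambda$. It remains to apply Lemma 1(c) and take a union bound over $h$ and the colours. □

### Appendix A.2. Proofs

The function $G$ is nonincreasing and bounded by $\eta$. Hence, whenever $m_L\asymp k$,

$$\Sigma:=\frac1{kp^2}\sum_{l=0}^Lm_lG(m_l)\qquad\text{satisfies}\qquad c\,\Sigma\le\Psi\le C\Big(\frac\eta{kp^2}+\Sigma\Big).\tag{8}$$

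#### Appendix A.2.1. Proof of Theorem 1

Since $|r_n(x)-r(x)|\le2M$, we may assume $a:=kp\ge1$. For $\mathbf i\in\mathcal V$, let $\zeta_{\mathbf i}$ be either $K_{\mathbf i}(x)$ or $K_{\mathbf i}(x)(Y_{\mathbf i}+M)/(2M)$. Put $\zeta_{\mathbf i}=0$ elsewhere. In both cases $0\le\zeta_{\mathbf i}\le\mathbf 1\{X_{\mathbf i}\in B(x,b)\}$.

Let $z_{\mathbf i}=\zeta_{\mathbf i}/a$, and take a cube $Q\supset\mathcal V$ of side $2^L\in[3n\rho,6n\rho)$. Then $\mathbb Ez_{\mathbf i}\le1/k\le6^N/m_L$ and $\sum\operatorname{var}z_{\mathbf i}\le C/a$. We claim that

$$\mathbb E\min(1,\bar z_Q^2)\le C(1/a+\Psi).\tag{9}$$

Suppose first that $\kappa\ge2$. If $2^l\le\|\mathbf i-\mathbf j\|<2^{l+1}$, then H3(i) and Lemma 1(a) give $\operatorname{cov}(\zeta_{\mathbf i},\zeta_{\mathbf j})\le CG(m_l)$. There are at most $Ckm_l$ such pairs in $Q$. Thus $\mathbb E\bar z_Q^2\le C(1/a+\Sigma)$, and (9) follows from (8).

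Suppose now that $\kappa<2$. Let $\{A,A'\}\in\mathcal W_l$ and $g=m_l/a$. By H3(i),

$$\operatorname{cov}(e^{-z_A},e^{-z_{A'}})\le\mathbb E(1-e^{-z_A})(1-e^{-z_{A'}})\le\mathbb Ez_Az_{A'}\le g^2\eta.$$

Together with Lemma 3, this bounds the covariance by $Cg^2G(m_l)$. Since $|\mathcal W_l|\le Ck/m_l$, we obtain $\Xi\le C\Sigma$. Lemma 2 and (8) give (9).

Put $f_n=a^{-1}\sum K_{\mathbf i}(x)$ and $g_n=a^{-1}\sum Y_{\mathbf i}K_{\mathbf i}(x)$. By H1 and H3(ii), $\mathbb Ef_n\ge c$. By (1) and H2, $|\mathbb Eg_n-r(x)\mathbb Ef_n|\le C_3b\,\mathbb Ef_n$. On the event $f_n\ge\mathbb Ef_n/2$ we therefore have

$$|r_n(x)-r(x)|\le C\big(b+|f_n-\mathbb Ef_n|+|g_n-\mathbb Eg_n|\big).\tag{10}$$

Off this event, $|f_n-\mathbb Ef_n|\ge c/2$. So (10) still holds, because its left side is at most $2M$. For the same reason, both deviations in (10) may be truncated at $1$. They are linear combinations of the two versions of $\bar z_Q$, so (9) proves the theorem. □

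#### Appendix A.2.2. Proof of Theorem 2

We give one field for each of the three terms. The worst of the three then satisfies the stated bound. Write $I_{\mathbf i}=\mathbf 1\{X_{\mathbf i}\in B(x,b)\}$ and $D=\sum_{\mathcal V}I_{\mathbf i}$.

*The term $b^2$.* Take i.i.d. $X_{\mathbf i}\sim\mu$, $r(y)=\min\{M,C_3d(x,y)\}$ and $Y_{\mathbf i}=r(X_{\mathbf i})$. Since $kp\ge1$, we have $\mathbb P(D\ge1)\ge c$. On this event, $r_n(x)\ge c_1^2D^{-1}\sum_{\mathcal V} I_{\mathbf i}\,r(X_{\mathbf i})$. Given the indicators, the right side has mean at least $cb$, because $\mu(B(x,c_3b))\le p/2$. As $r(x)=0$, the risk is at least $cb^2$.

*The term $1/(kp)$.* For any field of Section 5, integrating out the signs gives

$$\mathbb E\,r_n(x)^2\ge c\sum_{\mathbf i,\mathbf j\in\mathcal V}\mathbb E\big[D^{-2};\ I_{\mathbf i}=I_{\mathbf j}=1,\ \mathbf i\text{ and }\mathbf j\text{ use the same sign variable}\big].\tag{11}$$

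Take no clusters and i.i.d. $X_{\mathbf i}\sim\mu$. By Jensen's inequality, the diagonal terms contribute at least $c|\mathcal V|p\,(1+|\mathcal V|p)^{-2}\ge c/(kp)$.

*The term $\Psi$: construction.* Let $L\ge0$ be maximal with $2^L\le(\ell_0+1)/2$. Then $m_L\asymp k$, and $\mathcal V$ contains at least $ck$ cubes of each level $l\le L$. Put $G_l=G(m_l)$ for $l\le L$ and $G_l=0$ for $l>L$. With $\Sigma$ as in (8) and a small constant $c_0\le1/8$, choose

$$\pi_l=\min(1,kp/m_l),\qquad y_l=\frac{c_0}{1+\Sigma}(G_l-G_{l+1}).$$

The definition of $G$ and telescoping give

$$y_l\le c_0\chi(2^l)\pi_l^\nu,\qquad\sum_{2^l>t}y_l\le c_0\chi(t),\qquad\sum_ly_l\le c_0\eta.\tag{12}$$

Summation by parts gives

$$\frac{c_0\Sigma}{2(1+\Sigma)}\le\frac1{kp^2}\sum_ly_lm_l\le c_0.\tag{13}$$

Hence $w=\sum y_l/\pi_l\le\sum y_l(1+m_l/(kp))\le2c_0p\le p/4$. Also $\lambda_l=w_l/(\pi_lm_l)\le1$, since $\pi_lm_l\ge1$. The parameters are thus admissible.

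Let $w'\le w$ be the probability that a site lies in some cluster, and let $\mu_0=\mu(\cdot\mid B(x,b))$. Draw $X_{\mathbf i}$ from $\mu_0$ at such sites, and from $(\mu-w'\mu_0)/(1-w')$ at the others. The latter is a probability measure that gives the ball mass at most $p$. Then $X_{\mathbf i}\sim\mu$.

*The assumptions.* Lemma 4 for single sites gives $\mathbb P(I_{\mathbf i}=I_{\mathbf j}=1)\le p^2+4c_0\eta\le\eta$, which is H3(i). For (3), we combine Lemma 4 with (12).

- If $\kappa\ge2$, then $\alpha(S,S')\le4c_0|S||S'|\chi(t)$.
- If $\kappa=1$, then (5) gives $\alpha(S,S')\le4c_0C_\chi\min(|S|,|S'|)\chi(t)$.
- Under (M3), the second bound of Lemma 4 and (5) give $\alpha(S,S')\le4c_0C_\chi\chi(t)$.
- If $1<\kappa<2$, put $v=|S|+|S'|$. The levels with $\pi_l=1$ contribute at most $4c_0v\chi(t)$. The others contribute at most
$$4c_0v^\kappa\chi(t)\sum_{l:\,\pi_l<1}\min\{(v\pi_l)^{2-\kappa},(v\pi_l)^{1-\kappa}\}\le Cc_0v^\kappa\chi(t),$$
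because these $\pi_l$ form a geometric progression.

In every case, (3) holds when $c_0$ is small enough.

*The risk.* Fix a cube $Q\subset\mathcal V$ of level $l$ with $\lambda_l>0$, and sites $\mathbf i,\mathbf j\in Q$, possibly equal. Let $E'$ be the event that the cluster of $Q$ contains both sites. Let $E\subset E'$ be the event that, in addition, no other cluster contains either. Then

$$\mathbb P(E')\ge\lambda_l\pi_l^2,\qquad\mathbb P(E\mid E')\ge1-2w\ge\tfrac12,$$

$$\mathbb E(D\mid E')\le2+\pi_lm_l+|\mathcal V|(w+p)\le Ckp.$$

So $\mathbb E(D\mid E)\le Ckp$, and Jensen's inequality gives $\mathbb E[D^{-2};E]\ge c\lambda_l\pi_l^2/(kp)^2$.

For fixed $\mathbf i,\mathbf j$, the events $E$ of different cubes are disjoint and are contained in the event in (11). By (13),

$$\mathbb E\,r_n(x)^2\ge c\sum_l\frac{km_l^2\lambda_l\pi_l^2}{(kp)^2}=\frac c{kp^2}\sum_ly_lm_l\ge c\min(1,\Sigma).$$

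Since $\eta\le p$, (8) gives $\Psi\le C(1/(kp)+\Sigma)$. This completes the proof. □

#### Appendix A.2.3. Proof of Corollary 1

With $a=kp$, we have $G(u)\asymp\min\{\eta,\ u^{-\gamma},\ a^\nu u^{-\gamma-\nu}\}$. Put

$$u_0=p^{-(1+\varepsilon)/\gamma},\qquad u_1=(a^\nu p^{-1-\varepsilon})^{1/(\gamma+\nu)}.$$

Direct integration gives

$$\int_0^kG\ge c\eta\min(u_0,u_1,k),\qquad\int_0^\infty G\le C\eta u_0\ \text{ if }\gamma>1,\qquad\int_0^\infty G\le C\eta u_1\ \text{ if }\gamma+\nu>1.\tag{14}$$

Moreover,

$$\frac{\eta u_0}{kp^2}\asymp\frac1{kp^{\tau_0}},\qquad\frac{\eta u_1}{kp^2}\asymp(kp^{\tau_\nu})^{-\gamma/(\gamma+\nu)},\qquad\frac{\eta k}{kp^2}\ge1.$$

(a) These relations settle the case $\gamma>1$. Let $1-\nu<\gamma<1$. The number $u_1$ lies between $a$ and $u_0$, and $\eta u_1\asymp a^\nu u_1^{1-\gamma-\nu}$. If $a\le u_0$, then $\int_0^kG\asymp\eta\min(u_1,k)$ and $\eta u_1\le Ca^{1-\gamma}$. If $a\ge u_0$, then $\int_0^kG\asymp a^{1-\gamma}\le C\eta u_1$. Dividing by $kp^2$ gives the claim.

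(b) If $\gamma\ge1+1/\varepsilon$, then $\tau_0\le1$, and (14) gives the first assertion. For the second, the stated inequality says exactly that $\min(u_0,u_1)=O(p^{-\varepsilon})$.

If $u_0=O(p^{-\varepsilon})$ then $\gamma\ge2$, and if $u_1=O(p^{-\varepsilon})$ then $\gamma+\nu\ge2$. In either case (14) gives $\int_0^k G=O(p)$, that is, $\Psi=O(1/(kp))$. Otherwise $p^\varepsilon\min(u_0,u_1,k)\to\infty$, and so $kp\,\Psi\to\infty$.

(c) The stated inequality is equivalent to $\tau_\nu\le1$. If it holds, then $\gamma+\nu\ge2$ and $\Psi\le C(kp)^{-\gamma/(\gamma+\nu)}$. If it fails, take $p=k^{-1/\tau_\nu}$. Then $kp\to\infty$, while (14) and $\tau_0\ge\tau_\nu$ give $\Psi\ge c$. □

#### Appendix A.2.4. Proof of Proposition 1

Take $\pi_l=1$. Take $w_l=2^{-l\theta}$ for $l\ge l_1$ and $w_l=0$ otherwise, with $l_1$ so large that $w\le1/32$. Lemma 4 gives (M1).

Put $h_l=w_l^{1/(1+\varepsilon)}$, and let $U_{\mathbf i}$ be uniform on $[0,1]$. Set $X_{\mathbf i}^\delta=h_l$ if $\mathbf i$ lies in exactly one cluster and this cluster has level $l$. Otherwise set $X_{\mathbf i}^\delta=U_{\mathbf i}$. A site lies in a cluster with $h_l\le h$ with probability at most $Ch^{1+\varepsilon}$. Hence, for $0<h\le1$,

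$$(1-w)h\le\mathbb P(X_{\mathbf i}^\delta\le h)\le Ch,\qquad\mathbb P(X_{\mathbf i}^\delta\le h,\ X_{\mathbf j}^\delta\le h)\le h^2+Ch^{1+\varepsilon}.$$

These are the required small ball bounds.

Suppose $\delta(1+\varepsilon)(1+1/\gamma)<1$, and let $l\ge l_1$ be minimal with $h_l\le p$. Then $w_l\asymp p^{1+\varepsilon}$ and $m_l\asymp p^{-(1+\varepsilon)/\gamma}=o(k)$. The number of active level-$l$ cubes inside $\mathcal V$ is binomial, with mean $\Lambda_n\asymp kw_l/m_l\to\infty$.

Call such a cube *good* if at least half of its sites lie in no other cluster. By Markov's inequality, an active cube fails to be good with probability at most $2w\le1/16$. So, with probability at least $3/4$, at most $\Lambda_n/4$ active cubes fail. Also, with probability at least $3/4$, the number $D$ of sites of $\mathcal V$ with $X_{\mathbf i}\le b_n$ is at most $4\,\mathbb ED\le Ckp$.

For large $n$, there is thus probability at least $1/3$ that there are at least $\Lambda_n/4$ good cubes and that $D\le Ckp$. On this event, given everything but the signs, $r_n(0)$ is a Rademacher sum with variance at least

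$$c\,\frac{\Lambda_nm_l^2}{(kp)^2}\asymp\frac1{kp^{\tau_0}}.$$

Its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, its square exceeds half its variance with probability at least $1/12$. □

#### Appendix A.2.5. Proof of Theorem 3

We treat all $n\in[2^j,2^{j+1})$ together. Let $\Lambda=\mathcal I_{2^{j+1}}$, $\omega=\omega_n$ and $\lambda=C'j$, where $C'$ is a large constant. Put

$$\ell=\Big\lceil\big(j|\Lambda|\,\psi(2,|\Lambda|)\sqrt\omega\big)^{1/(\theta+N)}\Big\rceil,\qquad m=\ell^N,\qquad T=(j|\Lambda|/m)^{1/s}.$$

Since $mT=m^{1-1/s}(j|\Lambda|)^{1/s}$ and $1/s+\gamma'\le1$, we have

$$mT\lambda\le Ce_nk\Gamma_n.\tag{15}$$

Moreover $T\ge1$ for large $j$. Indeed, $T<1$ would give $mT>|\Lambda|\ge k\Gamma_n$, contradicting (15) and $e_n\to0$.

Consider the vector whose coordinates are $K_1(d(x,X_{\mathbf i})/b_n)\,Y_{\mathbf i}\mathbf 1\{|Y_{\mathbf i}|\le T\}$, indexed by the distinct pairs $(x,b_n)$ of the range. At most $\omega$ of its coordinates are nonzero. After centering, it therefore satisfies the hypotheses of Lemma 5 with $2T$ in place of $T$. We use one sum for each $n$ and each $x\in\mathcal D_n$, with weights given by $K_2$ on $\mathcal O_n$ and zero elsewhere. Thus $\log H=O(j)$.

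Fix such a sum, and write $p=p_n(x)$. By H5, each term has variance at most $Cp$. By H4, H5 and Lemma 1(a), two terms at distance $t$ have covariance at most

$$C\min\{p^{1+\varepsilon},\ p^{2/s}t^{-\theta(1-2/s)}\}.$$

Since $\theta(1-2/s)>N$, splitting at the distance where the two bounds agree gives $v_h\le Ckp^{2-\tau_*}$.

For $C'$ large, the exceptional probability in Lemma 5 is $O(j^{-2})$, by the choice of $\ell$. Outside the exceptional event, (15) shows that each centered truncated sum is at most $Ce_nkp_n(x)$ in absolute value.

Truncation changes every centered sum by at most $\Delta+\mathbb E\Delta$, where $\Delta=\sum_\Lambda|Y_{\mathbf i}|\mathbf 1\{|Y_{\mathbf i}|>T\}$. We have

$$\mathbb E\Delta\le C|\Lambda|T^{1-s}=CmT/j,$$

so $\mathbb P(\Delta>mT\lambda)=O(j^{-2})$. The whole argument also applies to the denominators, on taking $Y_{\mathbf i}\equiv1$.

Define $f_n$ and $g_n$ as in Appendix A.2.1, with $a=kp_n(x)$. By the Borel–Cantelli lemma, almost surely for large $n$,

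$$\max_{x\in\mathcal D_n}\big(|f_n-\mathbb Ef_n|+|g_n-\mathbb Eg_n|\big)\le Ce_n.$$

In particular, $f_n\ge\mathbb Ef_n/2$ eventually. By H2 and H5, $|r(x)|\le C$ on $\mathcal D_n$, because each ball has positive probability. Inequality (10) now gives the result. □

#### Appendix A.2.6. Proofs of Corollaries 2 and 3

In Corollary 2, the balls of radius $b_n$ around the chosen points are disjoint, so $\omega_n=1$. Each has probability at least $c_2\Gamma_n$ under the law of any $X_{\mathbf i}$, $\mathbf i\in\mathcal V$. There are thus at most $1/(c_2\Gamma_n)$ points, which is at most $\hat n$ for large $n$ because $e_n\to0$. Theorem 3 therefore applies to these points. By maximality, every $x\in\mathcal D$ is within $2b_n$ of one of them, which adds at most $2C_3b_n$ to the error.

For Corollary 3, let $j^*$ maximize $P_j(x)$. If $\hat y(x)\ne j^*$, then $\hat P_{\hat y}(x)\ge\hat P_{j^*}(x)$ gives

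$$P_{j^*}(x)-P_{\hat y}(x)\le|P_{j^*}(x)-\hat P_{j^*}(x)|+|\hat P_{\hat y}(x)-P_{\hat y}(x)|.$$

This proves the first inequality. The second is Theorem 1, applied to each indicator response. □
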